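# Bootstrapping the Lasso Uniformly in the Regression Parameter

Claude

*Autonomous unpublished manuscript*

The thresholded bootstrap of Chatterjee and Lahiri (2011) estimates the distribution, bias and variance of the Lasso at each fixed parameter value. In fixed dimension, no method can do so uniformly in the parameter. We show that much of this obstruction disappears as the dimension grows. A signed combination of bootstraps, each drawing two correlated perturbations of the data, imitates two independent repetitions of the experiment. With it, the sampling distributions of the $p$ Lasso coefficients can be recovered up to their labels, uniformly over $\mathbb R^p$. No sparsity or minimum signal condition is needed, and the errors need only a finite variance. Under normal errors, the method separates variance from squared bias for every design. We also determine its unavoidable cost. If the noise variance is inflated by a factor $1+t$, the minimax relative error for a total variance of at least $v$ noise units is $v^{-\Theta(t)}$. Consistency is therefore possible exactly when $t\log v\to\infty$. Finally, we show that the thresholded bootstrap confidence region is not uniformly valid, and give one that is.

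KEY WORDS: Bias and variance; Minimax lower bound; Penalized regression; Standard error; Uniform consistency.

## 1. INTRODUCTION

Let the responses follow the model

$$y=X\beta+\epsilon, \tag{1.1}$$

where $X$ is a nonrandom $n\times p$ matrix and the errors are independent and identically distributed with mean zero and variance $\sigma^2\in(0,\infty)$. The Lasso (Tibshirani 1996) is

$$\hat\beta\in\operatorname*{argmin}_{u\in\mathbb R^p}\ \|y-Xu\|^2+\lambda_n\|u\|_1. \tag{1.2}$$

For fixed $p$, Chatterjee and Lahiri (2011) showed that resampling around a thresholded version of $\hat\beta$ consistently estimates the distribution, bias and variance of $T_n=\sqrt n(\hat\beta-\beta)$. Their results hold for each fixed $\beta$. They do not cover coefficients comparable to their standard errors, and for good reason: the distribution of $T_n$ cannot be estimated uniformly in $\beta$ (Leeb and Pötscher 2006; Pötscher and Leeb 2009).

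A regression with many covariates will usually have many coefficients of just this size. We therefore ask what one dataset can reveal about the sampling behavior of the Lasso when nothing is assumed about $\beta$.

Our first result is that only the labels are lost. As $p\to\infty$, one can compute $p$ distributions that match, on average and after reordering, the sampling distributions of the $p$ components of $T_n$. In particular, the list of biases and standard errors is estimable. The result holds for every Lipschitz statistic.

The second result is quantitative. For an arbitrary design, it estimates the total variance of the Lasso fit with an error of smaller order than the degrees of freedom. It requires adding a small amount of noise to the data. A matching lower bound, valid for all estimators, identifies how much noise ratio consistency requires.

We also settle the question in Remark 3 of Chatterjee and Lahiri (2011), namely whether their confidence regions are uniformly valid. They are not, but a simple alternative is.

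We close with some related work. Camponovo (2015) and Das and Lahiri (2019) extended pointwise consistency to other resampling schemes. Dezeure, Bühlmann, and Zhang (2017) bootstrapped the debiased Lasso under sparsity. El Karoui and Purdom (2018) showed that standard bootstraps can fail when $p$ is comparable to $n$. Celentano, Montanari, and Wei (2023) described the distribution of the Lasso for Gaussian random designs. For a general fixed design, Stein's formula estimates the risk (Stein 1981; Bellec and Zhang 2021), but does not split it into bias and variance. We know of no earlier uniformly consistent estimator of either part, or of the list of sampling distributions, in that generality.

Several ingredients are borrowed.

- Adding a little noise is the little bootstrap of Breiman (1992), and extrapolating from simulated noise is the idea of Cook and Stefanski (1994).
- Coupled perturbations are used by Rasines and Young (2023) and Oliveira, Lei, and Tibshirani (2024).
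- Orthogonal expansions of a variance appear in Efron and Stein (1981) and Houdré and Kagan (1995).
- Signed extrapolation controlled by complex analysis is familiar from population recovery (Moitra and Saks 2013; Polyanskiy, Suresh, and Wu 2017).
- Estimation up to labels is familiar for discrete distributions (Valiant and Valiant 2011).

Section 2 introduces the method, and Section 3 states the consistency results. Section 4 gives the lower bound, Section 5 treats confidence regions, and Section 6 contains the proofs.

## 2. FORMULATION OF THE TWIN BOOTSTRAP METHOD

### 2.1 Background and Motivation

Take $p=1$, a constant covariate equal to one, standard normal errors and $\lambda_n=\lambda_0\sqrt n$ with $\lambda_0>0$. Let $S$ denote soft thresholding at $\lambda_0/2$ and let $Z\sim N(0,1)$. At $\beta=0$, the thresholded bootstrap distribution converges to the law of $S(Z)$. By contiguity, it has the same limit in probability at $\beta=h/\sqrt n$. The true law there is that of $S(h+Z)-h$, which is close to $N(-\lambda_0/2,1)$ for large $h$.

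The bootstrap radius at level $\alpha$ thus converges to $c_\alpha=\{\Phi^{-1}((1+\alpha)/2)-\lambda_0/2\}_+$. As $h\to\infty$, the limiting coverage tends to

$$P(|Z-\lambda_0/2|\le c_\alpha)\le P(|Z|\le c_\alpha)<\alpha.$$

Hence the region is not uniformly valid. See Pötscher and Schneider (2010) for related coverage calculations.

We do not try to repair the center of the bootstrap. Let $r$ be the rank of $X$, let the rows of $Q$ be an orthonormal basis of its column space, and put $Y=Qy$. The Lasso depends on the data only through $Y$. Under normal errors,

$$Y\sim N(\theta,\sigma^2I_r),\qquad \theta=QX\beta. \tag{2.1}$$

The total variance of a statistic $f(Y)$ is $\frac12E\|f(Y)-f(\tilde Y)\|^2$, where $\tilde Y$ is an independent copy. What is missing, then, is a second dataset. For an independent standard normal vector $\xi$, the vectors $Y\pm\sigma\xi$ are independent, but their noise variance is doubled. Smaller perturbations nearly preserve the noise level, but are highly correlated. We remove the effect of this correlation by a signed average.

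### 2.2 A Signed Bootstrap Method

Fix $t\in(0,1)$ and an integer $m\ge1$. For $l=1,\dots,m$, define

$$\rho_l=\frac{m-tl}{m+tl},\qquad w_l=\frac{(-1)^{m-l}}2\binom ml\binom{m+l}l(1-\rho_l^2)\prod_{k\ne l}\rho_k. \tag{2.2}$$

Put $b_l=(1+t)(1-\rho_l)/2$, which lies in $(0,t]$. Draw independent standard normal vectors $\xi_1,\xi_2$, and form the twins

$$Y_l^\pm=Y+\sigma\sqrt{t-b_l}\,\xi_1\pm\sigma\sqrt{b_l}\,\xi_2. \tag{2.3}$$

Under (2.1), each twin is $N(\theta,\sigma_t^2I_r)$ with $\sigma_t^2=(1+t)\sigma^2$, and their correlation is $\rho_l$.

Write $E_*$ for expectation over $(\xi_1,\xi_2)$. For $f:\mathbb R^r\to\mathbb R^N$, the twin bootstrap covariance estimator is

$$\hat\Sigma=\frac12\sum_{l=1}^mw_lE_*(\Delta_l\Delta_l'),\qquad \Delta_l=f(Y_l^+)-f(Y_l^-). \tag{2.4}$$

*Remark 1.* The weights depend only on $t$ and $m$. No estimate of $\beta$ or of its zero pattern is needed.

## 3. BOOTSTRAPPING THE LASSO ESTIMATOR

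### 3.1 Uniform Estimation of the Sampling Distributions

Let $f,a:\mathbb R^r\to\mathbb R^N$ be known maps, and let $G_j$ be the law of $f_j(Y)-Ea_j(Y)$. Taking $a$ to be an unbiased estimator gives the error distributions of $f$. Taking $a=f$ gives its centered sampling distributions.

Let $W_2$ denote the quadratic Wasserstein distance. We measure the error of estimates $\hat G_1,\dots,\hat G_N$ by

$$D=\min_\pi\frac1N\sum_{j=1}^NW_2(\hat G_{\pi(j)},G_j),$$

where $\pi$ ranges over permutations.

**Theorem 1** (Sampling Distributions up to Labels). For every $L\ge1$ and $\varepsilon>0$ there are $\delta>0$ and $N_0$ with the following property. Suppose that $N\ge N_0$ and:

(A.1) $f$ and $a$ are $L$-Lipschitz, $r\le N$, and $\|Ef(Y)-Ea(Y)\|^2\le L^2N$.

(A.2) For some $\theta\in\mathbb R^r$ and $\sigma\in(0,L]$, the law of $Y$ is within $W_2$ distance $\delta\sqrt N$ of $N(\theta,\sigma^2I_r)$.

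(A.3) An estimator $\hat\sigma\in[0,L]$ satisfies $E|\hat\sigma-\sigma|\le\delta$.

Then there are estimates $\hat G_1,\dots,\hat G_N$, computed only from $Y,\hat\sigma,f,a,L$ and $\varepsilon$, such that $ED\le\varepsilon$.

The estimates are obtained by iterating the twin bootstrap and matching finitely many moments.

**Corollary 1** (The Lasso). In each setting below there is a family of estimators, indexed by $k$, such that

$$\lim_{k\to\infty}\limsup_{n\to\infty}\ \sup_{\beta\in\mathbb R^p}ED=0.$$

Hence they are uniformly consistent when $k=k_n\to\infty$ slowly enough.

(i) $G_j$ is the law of $\sqrt n(\hat\beta_j-\beta_j)$, $p\to\infty$, and $\lambda_n=O(\sqrt n)$. The eigenvalues of $X'X/n$ are bounded away from zero, and the leverages $h_i$ satisfy $\sum_ih_i^2=o(p)$. The error law is fixed, unknown and of finite variance.

(ii) The setting is as in (i), but the errors are normal and the leverage condition is replaced by $n-p\to\infty$.

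(iii) $G_1,\dots,G_n$ are the centered laws of the fitted values, and the errors are normal with fixed known variance. The design, $p$ and $\lambda_n$ are arbitrary.

The leverage condition holds whenever $\max_ih_i\to0$. The distance $W_2$ bounds differences of means and of standard deviations. Thus Corollary 1 recovers the joint histogram of biases and standard errors.

*Remark 2.* The permutation cannot be removed. Take $X'X=nI$, normal errors and $\lambda_n=\lambda_0\sqrt n$ with $\lambda_0>0$. Draw the $\beta_j$ independently and uniformly from $\{0,n^{-1/2}\}$. Each $G_j$ then takes two distinct values, and every rule guesses the wrong one with probability bounded away from zero.

One can nevertheless choose among formulas for labeled standard errors. Call a map $g:\mathbb R^r\times[0,L]\to\mathbb C^N$ *$K$-regular* if $|g_j|\le K$ for all $j$ and

$$\|g(y,s)-g(\tilde y,\tilde s)\|\le K\big(\|y-\tilde y\|+\sqrt N|s-\tilde s|\big).$$

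**Corollary 2** (Data-Based Choice of Standard Errors). Let $e$ be a real, $L$-regular rule for standard errors. Under (A.1)–(A.3), with $\delta$ and $N_0$ depending only on $L$ and $\varepsilon$, its realized loss

$$N^{-1}\sum_j\{e_j(Y,\hat\sigma)-\operatorname{sd}(G_j)\}^2$$

can be estimated with mean absolute error at most $\varepsilon$.

Minimizing the estimated loss over a fixed finite collection of rules therefore does asymptotically as well as the best of them, uniformly in $\beta$.

### 3.2 Bootstrap Bias and Variance Estimation

In this subsection and in Section 4, we assume (2.1) with $\sigma$ known. Let $Z\sim N(0,I_r)$, and put

$$\Sigma_t=\operatorname{Cov}f(\theta+\sigma_tZ),\qquad V_t=\operatorname{tr}\Sigma_t.$$

Thus $\Sigma_0$ is the covariance of $f(Y)$, and $\Sigma_t$ is its covariance after the data are slightly jittered. Below, $A$ is any nonrandom symmetric matrix of operator norm at most one. For example, $\operatorname{tr}A\Sigma_t$ may be the total variance of a group of coordinates.

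**Theorem 2** (Variance Estimation). The following hold for every $r$, $N$ and $\theta$.

(i) For every measurable $f$ with $E\|f(\theta+\sigma_tZ)\|^2<\infty$,

$$(1-2e^{-tm})\Sigma_t\preceq E\hat\Sigma\preceq(1+2e^{-tm})\Sigma_t.$$

(ii) If $f$ is $L$-Lipschitz, then

$$E|\operatorname{tr}A(\hat\Sigma-\Sigma_t)|\le2e^{-tm}V_t+2\cdot6^m\sigma L\sqrt{V_t}. \tag{3.1}$$

In particular, if $V_t\ge v\sigma^2L^2$ with $v>1$, and $m=\lceil(\log v)/6\rceil$, then

$$E\big|\operatorname{tr}\hat\Sigma/V_t-1\big|\le14v^{-t/6}. \tag{3.2}$$

Both parts remain true if each $E_*$ in (2.4) is replaced by an average over one or more Monte Carlo draws.

Part (i) makes the variance estimate of every single coordinate nearly unbiased at noise level $\sigma_t$, whether its coefficient is zero, small or large. Part (ii) needs only $2m$ evaluations of $f$. We next return to the original noise level.

**Corollary 3** (Bias and Variance Consistency). Let $C$ denote an absolute constant.

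(i) Let $f$ be $L$-Lipschitz and $r\ge3$. Put $\ell_r=\log\log r/\log r$, $t=\min(1/2,6\ell_r)$ and $m=\lceil(\log r)/6\rceil$. Then

$$\sup_\theta E|\operatorname{tr}A(\hat\Sigma-\Sigma_0)|\le C\sigma^2L^2r\ell_r.$$

(ii) With the same tuning, $\hat B=\|f(Y)\|^2-\operatorname{tr}\hat\Sigma$ estimates $B=\|Ef(Y)\|^2$ with

$$E|\hat B-B|\le C\sigma^2L^2r\ell_r+2\sigma L\sqrt B.$$

(iii) Let $f=QX\hat\beta$ be the fit of a least squares estimator with any convex penalty and any design. Let $d=E\operatorname{div}f(\theta+\sigma_tZ)$ be its degrees of freedom at noise level $\sigma_t$. For all $t$ and $m$,

$$E|\operatorname{tr}A(\hat\Sigma-\Sigma_0)|\le C\sigma^2\{(e^{-tm}+\sqrt t)\,d+6^m\sqrt d\}.$$

The Lasso fit has $L=1$ for every design. If $X$ has full column rank, $\sqrt n\hat\beta$ has $L=\lambda_{\min}(X'X/n)^{-1/2}$. Applying (ii) to the difference between the Lasso and least squares estimates the squared bias.

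For the Lasso, $d$ is at most the expected number of variables selected from the jittered data (Tibshirani and Taylor 2012). The error in (iii) is $o(\sigma^2d)$ whenever $t\to0$, $tm\to\infty$ and $m\le(\log d)/6$. Neither $n$ nor $p$ enters.

*Remark 3.* These results establish what is estimable. The rates at the original noise level are slow, and we do not claim that they are optimal. Theorem 1 gives no rate. We make no claim about performance in samples of moderate size.

## 4. THE OPTIMAL AMOUNT OF PERTURBATION

The bound (3.2) deteriorates as $t\to0$. This is a feature of the problem. Let $V_t$ refer to the Lasso fit, and define

$$\mathcal R(v,t)=\sup_{n,p,X,\lambda_n}\ \inf_{\hat V}\ \sup_{\beta:\,V_t\ge v\sigma^2}E|\hat V/V_t-1|.$$

The infimum is over all possibly randomized estimators based on the unperturbed data. They may use $X,\lambda_n,\sigma,v$ and $t$. An empty supremum is zero.

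**Theorem 3** (Minimax Rate). There are absolute positive constants $c,t_0,v_0$ such that, for $v\ge v_0$ and $0\le t\le t_0$,

$$c\,v^{-192t}\le\mathcal R(v,t)\le14\,v^{-t/6}.$$

Consequently, as $v\to\infty$ with $t=t(v)\in[0,1)$, we have $\mathcal R(v,t)\to0$ if and only if $t\log v\to\infty$.

Setting $t=0$ shows that no estimator of the unperturbed Lasso variance is ratio consistent over all designs, however large that variance is. Giving up a fraction of the information slightly larger than $1/\log v$ removes the obstruction, and the twin bootstrap attains this threshold. The designs used in the lower bound have very large $p$. Smaller classes of designs may allow better results.

## 5. A UNIFORMLY VALID CONFIDENCE REGION

Let $P_X$ be the projection onto the column space of $X$, and let $\hat b=P_Xy-X\hat\beta$ be the observed shrinkage. Then

$$X(\hat\beta-\beta)=P_X\epsilon-\hat b.$$

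We resample the first term and hold the second fixed. Let $\epsilon^*$ be a vector of bootstrap errors, and let $\hat q(\alpha,b)$ be the conditional $\alpha$ quantile of $\|P_X\epsilon^*-b\|$. Define

$$I_\alpha=\{u:\|X(\hat\beta-u)\|\le\hat q(\alpha,\hat b)\}.$$

Let $\zeta_n$ be the supremum, over closed balls, of the absolute difference between the conditional law of $P_X\epsilon^*$ and the law of $P_X\epsilon$.

**Theorem 4** (Uniform Coverage). For every design, error law, $\lambda_n$, $\beta$ and $\zeta\in[0,\alpha)$,

$$P(\beta\in I_\alpha)\ge\alpha-\zeta-P(\zeta_n>\zeta).$$

If $p$ is fixed, $X'X/n$ has a positive definite limit, and $\epsilon^*$ is drawn from the centered least squares residuals, then

$$\liminf_{n\to\infty}\ \inf_{\beta,\lambda_n}P(\beta\in I_\alpha)\ge\alpha.$$

When the error law is known, coverage is at least $\alpha$ in finite samples. The uniformly valid ellipsoids of Ewald and Schneider (2018) are calibrated to the worst possible shrinkage. Theorem 4 shows that the observed shrinkage suffices. Note that $I_\alpha$ uses the design norm, whereas the region of Chatterjee and Lahiri (2011) uses the Euclidean norm.

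## 6. PROOFS

We use the Gaussian Poincaré inequality $\operatorname{Var}F(Z)\le E\|\nabla F(Z)\|^2$. We also use Mehler's formula: if $Z,\tilde Z$ are jointly standard normal vectors with cross-covariance $\rho I$, then

$$Eg(Z)h(\tilde Z)=\sum_{k\ge0}\rho^kE(g_{(k)}h_{(k)}),$$

where $g_{(k)}$ is the Hermite component of $g$ of degree $k$.

The fit $f$ of a convex penalized least squares estimator satisfies

$$\|f(y)-f(\tilde y)\|^2\le(f(y)-f(\tilde y))'(y-\tilde y). \tag{6.1}$$

For the Lasso, the optimality conditions show that $\hat b$ is the projection of $P_Xy$ onto the compact convex set

$$\mathcal K=\{b\in\operatorname{col}(X):\|X'b\|_\infty\le\lambda_n/2\}.$$

**Lemma 1.** The weights satisfy $\sum_l|w_l|\le6^m/2$ and

$$\Big|\sum_lw_l\rho_l^k-\mathbf 1(k=0)\Big|\le e^{-tm}\quad\text{for all integers }k\ge0. \tag{6.2}$$

Consequently, let (2.1) hold, and let $g,h$ be complex functions bounded by $K,K'$. Then

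$$\Big|\sum_lw_lEg(Y_l^+)h(Y_l^-)-Eg(\theta+\sigma_tZ)\,Eh(\theta+\sigma_tZ)\Big|\le KK'e^{-tm}. \tag{6.3}$$

*Proof.* Since $\binom{m+l}l\le2^{m+l}$, we have $\sum_l|w_l|\le\frac12\sum_l\binom ml2^{m+l}\le6^m/2$.

Let $\mathcal B(z)=\prod_{j=1}^m(\rho_j-z)/(1-\rho_jz)$, which has modulus one on the unit circle. Direct calculation gives

$$\frac{\rho_j-\rho_l}{1-\rho_j\rho_l}=\frac{l-j}{l+j},\qquad \prod_{j\ne l}\frac{l+j}{l-j}=\frac{(-1)^{m-l}}2\binom ml\binom{m+l}l.$$

Hence $w_l=-\mathcal B(0)/\{\rho_l\mathcal B'(\rho_l)\}$. By the residue theorem,

$$\mathbf 1(k=0)-\sum_lw_l\rho_l^k=\frac1{2\pi i}\oint_{|z|=1}\frac{z^k\mathcal B(0)}{z\mathcal B(z)}\,dz.$$

The right side has modulus at most $\prod_l\rho_l$. Since $\rho_l\le e^{-2tl/m}$, this proves (6.2). Mehler's formula and the Cauchy–Schwarz inequality then give (6.3). ∎

The next lemma is the main step toward Theorem 1. Fix $L$. For a regular map $g$, write $\bar g=Eg(\theta+\sigma Z,\sigma)$.

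Consider parameters $\gamma\in\mathbb C^N$ that are functions of $(\theta,\sigma)$ and of the known maps $f,a,e$, with coordinates bounded uniformly over all these arguments and all dimensions. Call $\gamma$ *accessible* if, for every $\varepsilon>0$, there is a $K$-regular map $g$ such that

$$N^{-1}\sum_j|\bar g_j-\gamma_j|\le\varepsilon\quad\text{for all }\theta\text{ and all }\sigma\le L. \tag{6.4}$$

Here $g$ may depend on the known maps, but $K$ may not depend on them or on the dimensions $r\le N$.

**Lemma 2.** Accessible parameters are closed under linear combinations, uniform limits and coordinatewise products.

*Proof.* Only products need an argument. After rescaling, suppose that $|\gamma_j|,|\tilde\gamma_j|\le1$. Choose a $K$-regular $g$ for $\gamma$ with error $\varepsilon$. Then choose a $K'$-regular $h$ for $\tilde\gamma$ with error $\varepsilon/K$. It follows that

$$N^{-1}\sum_j|\bar g_j\bar h_j-\gamma_j\tilde\gamma_j|\le2\varepsilon.$$

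Let $y_l^\pm$ be given by (2.3) with $(y,s)$ in place of $(Y,\sigma)$, and define

$$(g\star h)_j(y,s)=\sum_lw_lE_*\{g_j(y_l^+,s)h_j(y_l^-,s)\}.$$

Changing $(y,s)$ to $(\tilde y,\tilde s)$ moves each twin by at most $\|y-\tilde y\|+\sqrt N|s-\tilde s|$ in $E_*$ mean. Hence $g\star h$ is regular with constant $2\cdot6^mKK'$.

Since $\sigma_t-\sigma\le Lt/2$ and $r\le N$,

$$\|Eg(\theta+\sigma_tZ,\sigma)-\bar g\|\le KLt\sqrt N/2,$$

and similarly for $h$. Together with (6.3), this gives

$$N^{-1}\sum_j\big|\overline{(g\star h)}_j-\bar g_j\bar h_j\big|\le KK'(e^{-tm}+Lt).$$

Choose $t$ small and then $m$ large, so that the right side is at most $\varepsilon$. Then $g\star h$ satisfies (6.4) for the product, with error $3\varepsilon$. ∎

**Lemma 3.** In the setting of Corollary 1(i), the $W_2$ distance between the law of $Q\epsilon$ and $N(0,\sigma^2I_p)$ is $o(\sqrt p)$.

*Proof.* Take $\sigma=1$. We use Proposition 3.1 of Ledoux, Nourdin, and Peccati (2015). Suppose that a centered vector $U$ with a density has a Stein kernel $\tau$, meaning that $EU\varphi(U)=E\tau(U)\nabla\varphi(U)$ for smooth test functions $\varphi$. Then its squared $W_2$ distance from $N(0,I)$ is at most $E\|\tau(U)-I\|_F^2$.

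Fix $\eta>0$. Laws whose density is bounded above and away from zero on a compact interval, and vanishes outside it, are dense for $W_2$. We can therefore couple each $\epsilon_i$, independently over $i$, with a standardized variable $\tilde\epsilon_i$ having such a density $\psi$, so that $E(\epsilon_i-\tilde\epsilon_i)^2\le\eta^2$. Its Stein kernel $\tau(x)=\psi(x)^{-1}\int_x^\infty u\psi(u)\,du$ is bounded and has mean one.

A Stein kernel for $Q\tilde\epsilon$ is $E[Q\operatorname{diag}\{\tau(\tilde\epsilon_i)\}Q'\mid Q\tilde\epsilon]$. The squared norm of column $i$ of $Q$ is $h_i$. By Jensen's inequality and independence, the mean squared distance of this kernel from $I$ is at most $\operatorname{Var}\tau(\tilde\epsilon_1)\sum_ih_i^2=o(p)$. Also $E\|Q(\epsilon-\tilde\epsilon)\|^2\le\eta^2p$. Apply the triangle inequality and let $\eta\to0$. ∎

*Proof of Theorem 1.* Couple $Y$ with $Y^0=\theta+\sigma Z$ as in (A.2), taking $\delta\le1$. Define $G_j^0$ as $G_j$ with $Y^0$ in place of $Y$. Then

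$$N^{-1}\sum_jW_2^2(G_j,G_j^0)\le4L^2\delta^2. \tag{6.5}$$

For any $K$-regular $g$, the coupling, (A.3) and the Poincaré inequality give

$$E\Big|N^{-1}\sum_j\{g_j(Y,\hat\sigma)-\bar g_j\}\Big|\le2K\delta+2KL/\sqrt N. \tag{6.6}$$

Thus the coordinate average of any accessible parameter can be estimated to any prescribed accuracy, once $\delta$ is small and $N$ is large.

*Step 1: characteristic functions.* The parameters $Ee^{i\omega f_j(Y^0)}$ and $Ee^{i\omega a_j(Y^0)}$ are means of regular maps, so they are accessible. Since $\operatorname{Var}a_j(Y^0)\le L^4$, for every positive integer $M$,

$$\big|\{Ee^{-i\omega a_j(Y^0)/M}\}^M-e^{-i\omega Ea_j(Y^0)}\big|\le\omega^2L^4/(2M).$$

By Lemma 2, $e^{-i\omega Ea_j(Y^0)}$ is accessible. Write $\varphi_G$ for the characteristic function of $G$. Applying the lemma again shows that every finite product $\prod_k\varphi_{G_j^0}(\omega_k)$ is accessible.

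*Step 2: a compact parameter space.* Let $\mathcal G$ be the set of laws with central fourth moment at most $16L^8$, equipped with $W_2$. Gaussian concentration shows that each $G_j^0$ belongs to $\mathcal G$. The subset with mean in a given compact interval is compact.

Let $\mathcal P$ be the set of probability measures $\Pi$ on $\mathcal G$ with $\int\operatorname{mean}(G)^2\,d\Pi\le9L^2$. Give it the first-order Wasserstein metric $\mathcal W$ with ground distance $W_2$. This set is tight and closed, and $W_2(G,\delta_0)$ is uniformly integrable over it, where $\delta_0$ is the point mass at zero. It is therefore compact. By (A.1) and (6.5), the empirical measure $\Pi^0$ of $G_1^0,\dots,G_N^0$ lies in $\mathcal P$.

Enumerate as $M_1,M_2,\dots$ the functionals

$$\Pi\mapsto\int\prod_k\varphi_G(\omega_k)\,d\Pi(G),$$

taken over finite lists of rational $\omega_k$. They are continuous. They comprise all mixed moments of the bounded variables $\varphi_G(\omega)$, $\omega\in\mathbb Q$, and their conjugates, so they determine the joint law of these variables. The map $G\mapsto(\varphi_G(\omega))_{\omega\in\mathbb Q}$ is a continuous injection on the $\sigma$-compact space $\mathcal G$. Hence the $M_k$ determine $\Pi$.

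By compactness, there are $J$ and $\eta>0$, depending only on $L$ and $\varepsilon$, such that on $\mathcal P$,

$$\max_{k\le J}|M_k(\Pi)-M_k(\tilde\Pi)|\le3\eta\quad\Longrightarrow\quad\mathcal W(\Pi,\tilde\Pi)\le\varepsilon/2. \tag{6.7}$$

*Step 3: the estimator.* Step 1 and (6.6) provide estimates $\hat M_k$ of $M_k(\Pi^0)$. They can be chosen so that the event

$$F=\Big\{\max_{k\le J}|\hat M_k-M_k(\Pi^0)|>\eta\Big\}$$

has arbitrarily small probability for small $\delta$ and large $N$.

Fix a countable dense list of the $N$-tuples whose empirical measure lies in $\mathcal P$. Let $(\hat G_j)$ be the first tuple whose first $J$ moments are within $2\eta$ of the $\hat M_k$. If there is none, take the first tuple in the list. Outside $F$ a matching tuple exists, and (6.7) applies to it and $\Pi^0$.

The distance $\mathcal W$ between two empirical measures on $N$ points is the average cost of the best matching. Therefore

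$$ED\le\varepsilon/2+\operatorname{diam}(\mathcal P)P(F)+2L\delta\le\varepsilon$$

for suitable $\delta$ and $N_0$. ∎

*Proof of Corollary 1.* For (i) and (ii), take $N=r=p$ and $f=\sqrt n\hat\beta$. Let $a$ be $\sqrt n$ times the least squares estimator, and put $\kappa=\lambda_{\min}(X'X/n)$. Both maps are $\kappa^{-1/2}$-Lipschitz in $Y$. The Lasso optimality conditions give

$$\|f-a\|\le\lambda_n\sqrt p/(2\kappa\sqrt n),$$

so (A.1) holds for large $L$.

Condition (A.2) follows from Lemma 3 in case (i) and is immediate in case (ii). In case (i), $p^2/n\le\sum_ih_i^2$ forces $p=o(n)$. In both cases the least squares estimate of $\sigma$ is consistent and its law does not depend on $\beta$. Truncating it at $L$ gives (A.3).

For (iii), take $N=n$ and $f=a=X\hat\beta$. In each case, apply Theorem 1 with $L=k$ and $\varepsilon=1/k$. ∎

*Proof of Corollary 2.* By (6.5), we may replace $\operatorname{sd}(G_j)$ by $s_j=\operatorname{sd}(G_j^0)\le L^2$. The fourth moment bound shows that $s_j^2$ is the uniform limit of $\{1-|\varphi_{G_j^0}(\omega)|^2\}/\omega^2$ as $\omega\to0$, so it is accessible. By Lemma 2 and polynomial approximation of the square root, $s_j$ and $\bar e_js_j$ are accessible too.

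Expand the square in the loss. The average of $e_j^2$ is observed, and that of $s_j^2$ is estimable. By (6.6), with the $s_j$ treated as constants, the average of $e_js_j$ is close to that of $\bar e_js_j$, which is estimable. ∎

*Proof of Theorem 2.* Let $S_k\succeq0$ be the covariance of the degree $k$ Hermite component of $f(\theta+\sigma_tZ)$. Then $\Sigma_t=\sum_{k\ge1}S_k$, and Mehler's formula gives

$$\tfrac12E\Delta_l\Delta_l'=\sum_{k\ge1}(1-\rho_l^k)S_k.$$

By (6.2), the coefficient of each $S_k$ in $E\hat\Sigma$ is within $2e^{-tm}$ of one. This proves (i), and bounds the bias of $\operatorname{tr}A\hat\Sigma$ by $2e^{-tm}V_t$.

Write $Y=\theta+\sigma Z$. As a function of $(Z,\xi_1,\xi_2)$, the vector $\Delta_l$ is $2L\sigma_t$-Lipschitz. Also $E\|\Delta_l\|^2\le2V_t$. The Poincaré inequality gives

$$\operatorname{Var}(\tfrac12\Delta_l'A\Delta_l)\le4L^2\sigma_t^2E\|\Delta_l\|^2\le16\sigma^2L^2V_t.$$

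Taking $E_*$, or averaging over draws, does not increase this variance. Minkowski's inequality and Lemma 1 now yield (3.1). For (3.2), use $e^{-tm}\le v^{-t/6}$ and $6^m\le6v^{3/10}$. ∎

*Proof of Corollary 3.* Put $\Gamma^2=E\|f(\theta+\sigma_tZ)-f(\theta+\sigma Z)\|^2$. By the Cauchy–Schwarz inequality,

$$|\operatorname{tr}A(\Sigma_t-\Sigma_0)|\le\Gamma(2\sqrt{V_t}+\Gamma). \tag{6.8}$$

For (i), insert $\Gamma^2\le\sigma^2L^2t^2r/4$ and $V_t\le2\sigma^2L^2r$ into (3.1) and (6.8). For large $r$, we have $e^{-tm}\le1/\log r$ and $6^m\sqrt r\le6r^{4/5}$. The remaining values of $r$ are absorbed in $C$.

For (ii), note that $E\|f(Y)\|^2=B+V_0$ and $\operatorname{Var}\|f(Y)\|^2\le4\sigma^2L^2(B+V_0)$. Now apply (i).

For (iii), (6.1) implies $\operatorname{div}f\ge0$. By (6.1) and Gaussian integration by parts,

$$\Gamma^2\le(\sigma_t-\sigma)\{\sigma_td-\sigma E\operatorname{div}f(Y)\}\le t\sigma^2d.$$

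Applying (6.1) to two independent copies of $\theta+\sigma_tZ$ similarly gives $V_t\le\sigma_t^2d$. Insert these bounds into (3.1) and (6.8). ∎

*Proof of Theorem 3.* The upper bound is (3.2) for $0<t<1$, and is trivial for $t=0$. For the lower bound we use two priors (Tsybakov 2009, sec. 2.7.4). They differ by an oscillation that affects the variance, but is hidden in the data by a large number of coordinates with large means.

Rescale so that $\sigma_t=1$. Let $t_0$ be sufficiently small and $v_0$ sufficiently large, and set

$$s=\max(t,1/\log v),\quad \omega^2=64s\log v,\quad \eta=e^{-3\omega^2}=v^{-192s},\quad \delta=s\eta,\quad W=v/s.$$

We may assume that $s\le1/384$. Then $\omega\ge8$, $\eta\ge v^{-1/2}$ and $\eta\ge e^{-192}v^{-192t}$.

*Step 1: reduction to clipped coordinates.* Let $[x]_\delta$ denote $x$ clipped to $[-\delta,\delta]$, and let $q(\theta)=\operatorname{Var}[\theta+Z]_\delta$ for scalar $\theta$.

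Given $N$ and $M$, let $X$ have the $2^N$ columns $(M,\delta e')'$ with $e\in\{-1,1\}^N$, and take $\lambda_n=2M^2$. This matrix has full row rank $N+1$, so every mean vector is of the form $X\beta$. Moreover,

$$\mathcal K=\Big\{b:M|b_0|+\delta\sum_{j\ge1}|b_j|\le M^2\Big\}.$$

Write $y_0=2M+z_0$ and fix $(z_0,y_1,\dots,y_N)$. For large $M$, projection onto $\mathcal K$ shows that the fit is $(\tau M,[y_1]_{\tau\delta},\dots,[y_N]_{\tau\delta})$, where

$$\tau M=M+z_0+\frac\delta M\sum_{j\ge1}(|y_j|-\tau\delta)_+.$$

As $M\to\infty$, the fit minus $(M,0,\dots,0)$ converges to $(z_0,[y_1]_\delta,\dots,[y_N]_\delta)$. All these maps are 1-Lipschitz. Hence, for the mean vector $(2M,\theta_1,\dots,\theta_N)$, the variance $V_t$ converges to $1+\sum_jq(\theta_j)$, uniformly on compact sets.

The priors below have compact support. We choose $M$ last, so that on their supports

$$\Big|V_t-\sum_jq(\theta_j)\Big|\le2. \tag{6.9}$$

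The coordinate $y_0$ has the same law under both priors and can be ignored.

*Step 2: two intensities with different variances.* Let $U$ have the triangular density on $[-1,1]$. Its characteristic function is $\kappa(\theta)=\{\sin(\theta/2)/(\theta/2)\}^2$, and $\int\kappa=2\pi$. Define

$$b(\theta)=\sqrt s\,e^{-s\theta^2/2},\qquad h(\theta)=\kappa(\theta)e^{-(t+2s)\theta^2/2},\qquad \nu_\pm=b+h\,(1\pm\cos\omega\theta).$$

The functions $[x]_\delta/\delta$ and $\operatorname{sgn}x$ differ only for $|x|<\delta$. Therefore

$$\big|\delta^{-2}e^{\theta^2/2}q(\theta)-H(\theta)\big|\le3\delta e^{\delta|\theta|},\qquad H(\theta)=4e^{\theta^2/2}\Phi(\theta)\Phi(-\theta).$$

The integral of this error against $\nu_\pm$ is at most $50\sqrt s\,\eta$.

The derivative of the bivariate normal distribution function with respect to the correlation is its density. This gives

$$H(\theta)=\frac2\pi\int_0^1e^{-x(\rho)\theta^2/2}\frac{d\rho}{\sqrt{1-\rho^2}},\qquad x(\rho)=\frac{1-\rho}{1+\rho}.$$

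In particular, $e^{-\theta^2/2}\le H\le1$. With $\tilde x=x(\rho)+t+2s$,

$$\int Hh\cos\omega\theta\,d\theta=\frac2\pi\int_0^1\sqrt{\frac{2\pi}{\tilde x}}\;Ee^{-(\omega+U)^2/(2\tilde x)}\frac{d\rho}{\sqrt{1-\rho^2}}\ge\frac\eta3.$$

For the inequality, keep only $\rho\le1/3$, where $1/2\le\tilde x\le2$.

Put $\Lambda=W/\delta^2$ and $e_\pm^0=\Lambda\int qe^{\theta^2/2}\nu_\pm\,d\theta$. For small $s$, the preceding bounds give

$$4v\le\sqrt s\,W/2\le e_\pm^0\le16W,\qquad e_+^0-e_-^0\ge\eta W/2. \tag{6.10}$$

*Step 3: the two intensities are hard to distinguish.* Given $\theta_j=\theta$, the variable $z=(1+t)y_j$ has density $\psi(z)e^{z\theta-(1+t)\theta^2/2}$, where $\psi$ is the $N(0,1+t)$ density. Mixing over $e^{\theta^2/2}g(\theta)\,d\theta$ gives $\psi\,\mathcal Lg$, where

$$\mathcal Lg(z)=\int e^{z\theta-t\theta^2/2}g(\theta)\,d\theta.$$

Let $u=t+s\in[s,2s]$. Gaussian integration gives

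$$\mathcal Lb\ge\sqrt\pi\,e^{z^2/(2u)},\qquad \mathcal Lh\le\sqrt{\pi/u}\,e^{z^2/(4u)},$$

$$|\mathcal L(h\cos\omega\theta)|\le\sqrt{\pi/u}\,e^{\{z^2-(\omega-1)^2\}/(4u)}.$$

Consequently, for every $z$,

$$\{\mathcal L(h\cos\omega\theta)\}^2/\mathcal Lb\le2s^{-1}e^{-\omega^2/(16s)}=2s^{-1}v^{-4}.$$

We now truncate to obtain finite measures. Let $h_R=h\mathbf 1(|\theta|\le R)$ and $b_{R'}=b\mathbf 1(|\theta|\le R')$, with $R'\ge R$. Put

$$\chi=\int\psi\,\frac{\{\mathcal L(h_R\cos\omega\theta)\}^2}{\mathcal Lb_{R'}}\,dz.$$

Let $R'\to\infty$ first. Since $h\le b/\sqrt s$, the integrand is dominated by the integrable function $\psi\,\mathcal Lb_R/s$. Then let $R\to\infty$, with dominating function $\psi(\mathcal Lh)^2/\mathcal Lb\le2\psi/s$. Thus we may choose $R,R'$ so that $\chi\le3s^{-1}v^{-4}$. We may also require the finite measures

$$\pi_\pm(d\theta)=\Lambda e^{\theta^2/2}\{b_{R'}+h_R(1\pm\cos\omega\theta)\}\,d\theta$$

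to satisfy $|\int q\,d\pi_\pm-e_\pm^0|\le1$. Since $\Lambda\le v^2s^{-3}$, we have $\Lambda\chi\le3(\log v)^4/v^2$.

Let $m_\pm$ be the total masses of $\pi_\pm$. Choose $N>\max m_\pm$ so large that $(m_+-m_-)^2/(N-m_-)\le1/v$. Then choose $\theta_\infty$ so large that $Nq(\theta_\infty)\le1$. Under prior $\pm$, draw $\theta_1,\dots,\theta_N$ independently from $\pi_\pm/N$, with the remaining mass placed at $\theta_\infty$.

Let $p_\pm$ be the resulting densities of one observation. The inequality $(x_1+x_2)^2/(c_1+c_2)\le x_1^2/c_1+x_2^2/c_2$ gives

$$N\int\frac{(p_+-p_-)^2}{p_-}\le4\Lambda\chi+\frac1v.$$

The left side bounds the Kullback–Leibler divergence between the two laws of the full data. By Pinsker's inequality, their total variation distance is at most $1/10$ for large $v$.

*Step 4: conclusion.* Under either prior, $\sum_jq(\theta_j)$ has mean within 2 of $e_\pm^0$. Its variance is at most $\delta^2$ times its mean, because $0\le q\le\delta^2$. By (6.9) and Chebyshev's inequality, with prior probability at least $0.96$,

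$$|V_t-e_\pm^0|\le4+5\delta\sqrt{e_\pm^0+2}.$$

Recall that $\eta W\ge\sqrt v$. By (6.10), on this event

$$v\le V_t\le17W,\qquad |V_t-e_\pm^0|\le\eta W/10.$$

If also $|\hat V/V_t-1|<\eta/170$, comparing $\hat V$ with $(e_+^0+e_-^0)/2$ identifies the prior. The two error probabilities of any test sum to at least $0.9$. Since $\sigma\le1$, it follows that

$$\sup_{\beta:\,V_t\ge v\sigma^2}P\big(|\hat V/V_t-1|\ge\eta/170\big)\ge0.41.$$

This proves the lower bound. The final assertion follows from the two bounds, using (3.2) also when $t>t_0$. ∎

*Proof of Theorem 4.* Put $e=P_X\epsilon$ and $\mu=X\beta$. Let $q(b)$ be the $(\alpha-\zeta)$ quantile of $\|e-b\|$, a continuous function of $b$. Choose a nonrandom minimizer $b_0$ of $q(b)^2-2b'\mu$ over $\mathcal K$.

The vector $\hat b$ minimizes $\|e-b\|^2-2b'\mu$ over $\mathcal K$. The event $\|e-b_0\|\le q(b_0)$ has probability at least $\alpha-\zeta$, and on it

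$$\|e-\hat b\|^2-2\hat b'\mu\le\|e-b_0\|^2-2b_0'\mu\le q(b_0)^2-2b_0'\mu\le q(\hat b)^2-2\hat b'\mu.$$

Thus $\|X(\hat\beta-\beta)\|\le q(\hat b)$ on this event. If $\zeta_n\le\zeta$, then $q(b)\le\hat q(\alpha,b)$ for every $b$. This proves the first claim.

For the second, the law of $Q\epsilon$ converges to $N(0,\sigma^2I_p)$, and so does the conditional law of $Q\epsilon^*$ in probability (Freedman 1981). Weak convergence to a normal law is uniform over convex sets (Ranga Rao 1962). Hence $\zeta_n\to0$ in probability. Since $\zeta_n$ depends on neither $\beta$ nor $\lambda_n$, the claim follows on letting $\zeta\downarrow0$. ∎
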